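\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}

\title{A Line Search That Restores Superlinear Convergence of Coderivative-Based Newton Methods at Degenerate Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coderivative-based Newton methods have been globalized by Armijo, Wolfe and hybrid nonmonotone line searches. In each case the superlinear rate is proved under metric regularity of the gradient. We ask whether a line search can replace this assumption when the Newton directions are left unchanged. The usual rules cannot: on a convex piecewise quadratic function with a unique minimizer, all of them, and also exact line minimization, converge only linearly. We then give a backtracking rule that can. It tests how far the gradient is deflected by a step, and its step sizes tend to one without ever equaling one. For every convex $C^1$ piecewise quadratic function with a nonempty bounded solution set, the iterates converge from any starting point, with Q-order two when the regularization is proportional to the gradient norm. The result extends to piecewise smooth problems with inexact second-order information. It gives Q-superlinear convergence, with one linear system per iteration, on every Lasso, support vector machine and logistic Lasso problem. Uniqueness, nonsingularity and strict complementarity are not assumed.
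\end{abstract}

\section{Introduction}

Newton's method converges quickly near a minimizer with a positive definite Hessian, and the traditional task of a line search is to bring the iterates there. For minimizing a function $f:\R^n\to\R$ of class $C^{1,1}$, the coderivative-based regularized Newton method takes the form
\begin{equation}\label{eq:newton}
-\nabla f(x_k)\in D^*\nabla f(x_k)(d_k)+\mu_kRd_k,\qquad x_{k+1}=x_k+\alpha_kd_k,
\end{equation}
where $R$ is symmetric positive definite and $\mu_k$ is of the order of $\|\nabla f(x_k)\|^p$ with $p\in(0,1]$.

The step size $\alpha_k$ is chosen by the Armijo rule in \cite{KMPT} and by the Wolfe rule in \cite{CMSZ}. Kazemdehbashi, Liu and Mordukhovich \cite{KLM} combine these with nonmonotone memory in their Hybrid Adaptive Nonmonotone (HAN) line search. Their method favors long steps, and it reads an accepted unit step as a sign that the direction is reliable. All three papers prove superlinear convergence when $\nabla f$ is semismooth$^*$ and metrically regular at the limit. Metric regularity forces the limit to be tilt-stable. It fails whenever the minimizer is not isolated, and it can fail at a unique minimizer too. The emphasis of \cite{KLM} on step sizes suggests the following question.

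\begin{quote}
\emph{When metric regularity fails, can the line search alone restore superlinear convergence, with the directions in \eqref{eq:newton} left as they are?}
\end{quote}

Earlier results at degenerate solutions are of two kinds. Those that keep the regularized Newton system assume more than an error bound. In \cite{LFQY} the Hessian is Lipschitz continuous. In \cite{HTPW} the equation is smooth near the solution, or along a manifold containing the iterates, with strict complementarity as the main sufficient condition. The nonsmooth results of \cite{ADPS} use a Dennis--Mor\'e condition, or partial smoothness with nondegeneracy. Results of the second kind avoid such conditions by changing the step. They solve linear programs \cite{FFH,FHIS} or nonsmooth subproblems \cite{YZS,LW}, identify active sets \cite{DYF}, or first move the iterate to a point with a nonsingular generalized Jacobian \cite{DFL}. The closest positive result about step sizes that we know is due to Han \cite{Han}: for the particular function $\|(Ax-b)_+\|^2$, pseudoinverse Newton directions with exact line search terminate finitely.

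We answer the question affirmatively by a \emph{Controlled Deflection} (CD) line search. Besides sufficient decrease, it requires $\nabla f(x_k+\alpha d_k)$ to be close to $(1-\alpha)\nabla f(x_k)$, relative to the size of the latter vector. This keeps the step near the Newton path, an idea familiar from \cite{Katz,Deuf}. Step sizes just below one are familiar from interior-point methods \cite{Wright}. The main new tool is Lemma~\ref{lem:drift}, which shows that many small deflections along singular Newton steps cannot add up to a large one.

The contributions are as follows. First, we show that the Armijo, Wolfe, HAN and exact line searches all converge only linearly on one three-dimensional problem (Proposition~\ref{prop:example}). Second, and this is the main result, we prove that the CD line search backtracks in only finitely many iterations and gives
\[
\|x_{k+1}-\bar x\|\le K(k+1)^2\mu_k\|x_k-\bar x\|
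\]
under a piecewise error bound (Proposition~\ref{prop:main}). This is the order $1+p$ known from the nonsingular case. Third, we verify the assumptions for all instances of the three machine learning models in \cite{KLM}.

Section~\ref{sec:tools} collects the tools and assumptions. Section~\ref{sec:method} contains the example and the algorithm, Section~\ref{sec:conv} the convergence analysis, and Section~\ref{sec:appl} the applications. Section~\ref{sec:concl} concludes. Three lemmas are proved in the appendix.

\section{Tools of Variational Analysis}\label{sec:tools}

We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $\|x\|_R^2:=\ip{Rx}{x}$. The letter $K$ denotes positive constants that may change from line to line. They may depend on the problem and on the run of the algorithm, but not on the iteration index. We use three standard facts.

\begin{enumerate}
\item[(F1)] Every element of $D^*\nabla f(x)(d)$ equals $H^Td$ for some $H$ in the Clarke generalized Jacobian of $\nabla f$ at $x$ \cite[Theorem 9.62]{RW}.
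\item[(F2)] Let a continuous mapping on a convex set agree at each point with one of finitely many $C^1$ mappings. If these are $L$-Lipschitz, so is the mapping. At interior points, its Clarke Jacobian lies in the convex hull of their Jacobians \cite{Hager}, \cite[Chapter 4]{Scholtes}.
\item[(F3)] The distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation at that point \cite{Hoffman}.
\end{enumerate}

Let $f$ have a locally Lipschitz gradient. Given $x_0$, put $\Omega:=\{x\mid f(x)\le f(x_0)\}$, $S:=\operatorname{argmin}f$ and $f^*:=\min f$. Our assumptions are the following.

\begin{enumerate}
\item[(A1)] The set $\Omega$ is bounded, and every stationary point in $\Omega$ belongs to $S$.
\item[(A2)] There are closed sets $P_1,\dots,P_N$ covering $\R^n$ such that $\nabla f=G_i$ on $P_i$, where $G_i$ is $C^2$ on an open set containing $P_i$. Put $I(x):=\{i\mid x\in P_i\}$. For $x\in\Omega$ and $i\in I(x)$, symmetric positive semidefinite matrices $H_i(x)$ are given with
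\[
\|H_i(x)-\nabla G_i(x)\|\le K\|\nabla f(x)\|.
\]
\item[(A3)] For every $x\in\Omega$ close enough to $S$, there is $s\in S$ with $I(x)\subset I(s)$ and $\|x-s\|\le K\|\nabla f(x)\|$.
\end{enumerate}

Condition (A3) is a piecewise error bound of the kind used for LP-Newton methods \cite{FFH,FHIS}. Since the sets $P_i$ are closed, $I(x)\subset I(s)$ for all $x$ near $s$. Consequently,
\begin{equation}\label{eq:SI}
S_{I(x)}\ne\emptyset\ \text{ for all $x$ near $S$},\qquad\text{where } S_I:=\{s\in S\mid I\subset I(s)\}.
\end{equation}

We call a $C^1$ function \emph{piecewise quadratic} if it is quadratic on each of finitely many polyhedra $P_i$ covering $\R^n$. For such a function we always discard the polyhedra with empty interior and take $H_i:=\nabla G_i$.

\begin{proposition}\label{prop:plq}
A convex piecewise quadratic function with a nonempty bounded solution set satisfies {\rm(A1)--(A3)} for every $x_0$. Moreover,
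\[
D^*\nabla f(x)(d)\subset\co\{H_id\mid i\in I(x)\}.
\]
\end{proposition}

\begin{proof}
Convexity gives (A1) and (A2), and the inclusion follows from (F1) and (F2). The set $S_{I(x)}$ is defined by the linear system $s\in P_i$, $G_i(s)=0$ for $i\in I(x)$. The point $x$ violates this system by at most $\|\nabla f(x)\|$. There are finitely many such systems, so \eqref{eq:SI} and (F3) give (A3).
\end{proof}

\section{Coderivative-Based Newton Method with Controlled Deflection}\label{sec:method}

Put $g_k:=\nabla f(x_k)$ and $g_{-1}:=g_0$. Fix a symmetric positive definite $R$, an exponent $p\in(0,1]$ and constants $0<q_1\le q_2$. We allow any directions satisfying
\begin{equation}\label{eq:dir}
(H_k+\mu_kR)d_k=-g_k,\qquad H_k\in\co\{H_i(x_k)\mid i\in I(x_k)\},
\end{equation}
and any regularization parameters satisfying
\begin{equation}\label{eq:mu}
q_1\min\{\|g_{k-1}\|,\|g_k\|\}^p\le\mu_k\le q_2\max\{\|g_{k-1}\|,\|g_k\|\}^p.
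\end{equation}
For convex piecewise quadratic $f$, \eqref{eq:dir} covers every solution of the inclusion in \eqref{eq:newton}. Condition \eqref{eq:mu} covers both adaptive rules of \cite{KLM}, whether they use the current or the preceding gradient.

\subsection{Standard line searches at a degenerate minimizer}

Recall the Armijo and curvature conditions, with $0<c<1/2$ and $c<c'<1$:
\begin{align}
f(x_k+\alpha d_k)&\le f(x_k)+c\alpha\ip{g_k}{d_k},\label{eq:armijo}\\
\ip{\nabla f(x_k+\alpha d_k)}{d_k}&\ge c'\ip{g_k}{d_k}.\label{eq:curv}
\end{align}
The Armijo, Wolfe and HAN line searches of \cite{KMPT,CMSZ,KLM} return $\alpha=1$ whenever it satisfies both.

\begin{proposition}[\textbf{Linear convergence of standard rules}]\label{prop:example}
Let $0<\rho<2/5$ and $\rho^2<1-2c$. There are a convex piecewise quadratic $f$ on $\R^3$ with the unique minimizer $0$, a matrix $R$, and a nonempty open set of starting points with the following property. Under \eqref{eq:mu}, the method \eqref{eq:newton} with the Armijo, Wolfe, HAN or exact line search satisfies $\|x_{k+1}\|/\|x_k\|\to\rho$.
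\end{proposition}

\begin{proof}
Define $\gamma>1$ by $\rho=2/(4\gamma+1)$. With indices modulo $3$, put
\[
\mathcal N(y):=\max_i\max\big\{|y_i|,\ |\tfrac54y_i+\tfrac12y_{i-1}|\big\},\qquad
f(\xi):=\min_y\Big\{\tfrac12\mathcal N(y)^2+\tfrac1{2\gamma}\|y-\xi\|^2\Big\}.
\]
This Moreau envelope is convex and piecewise quadratic \cite[Proposition 12.30]{RW}. It is homogeneous of degree two, positive away from $0$, and invariant under cyclic shifts. Let $R$ have diagonal entries $1$ and off-diagonal entries $\rho$.

We first compute $f$ near the basis vectors $e_i$. At $\bar y=(1,0,-\frac12)$, the value $\mathcal N(\bar y)=1$ is attained only by the linear forms $(1,0,0)$ and $(\frac54,0,\frac12)$. Let $w$ be a positive combination of these, that is, $w_2=0$ and $0<w_3<\frac25w_1$. For small $|s|$, the vector $w$ is a subgradient of $\frac12\mathcal N^2$ at $\ip{w}{\bar y}\bar y+se_2$. Hence
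\[
\nabla f\big((\gamma I+\bar y\bar y^T)w+se_2\big)=w .
\]
For $w=(\gamma+\frac14,0,\frac12)$ and $s=0$, the argument is a positive multiple of $e_1$. Inverting $\gamma I+\bar y\bar y^T$ on $e_2^\perp$ and using the symmetry, we obtain
\begin{equation}\label{eq:piece}
f(\xi)=\tfrac\kappa2\big[(\xi_i+\rho\xi_{i-1})^2+b\,\xi_{i-1}^2\big]\quad\text{on an open cone around }e_i,
\end{equation}
where $\kappa>0$ and $b=1+\frac32\rho-\rho^2>1$.

Consider a step from $\xi=(1,\xi_2,\xi_3)$, with $v:=|\xi_2|+|\xi_3|$ and $\mu$ both small. The Hessian $A$ at $\xi$ has kernel $\R e_2$. Up to $O(\mu)$, the matrix $\mu(A+\mu R)^{-1}R$ is the $R$-orthogonal projection onto this kernel. Thus
\[
\xi+d=\mu(A+\mu R)^{-1}R\xi=\omega e_2+O(\mu),\qquad \omega:=\rho+\xi_2+\rho\xi_3 .
\]
By \eqref{eq:piece}, the following equalities hold up to errors $O(v+\mu)$:
\[
f(\xi)=\tfrac\kappa2,\quad f(\xi+d)=\tfrac\kappa2\rho^2,\quad \ip{\nabla f(\xi)}{d}=-\kappa,\quad \ip{\nabla f(\xi+d)}{d}=0 .
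\]
So $\alpha=1$ satisfies \eqref{eq:armijo} and \eqref{eq:curv}.

To treat the exact line search, put $\theta:=1-\alpha$. For $|\theta|\le1$,
\begin{equation}\label{eq:line}
\xi+\alpha d=\big(\theta,\ \omega+\theta(\xi_2-\omega),\ \theta\xi_3\big)+O(\mu).
\end{equation}
Along this line, the quadratic \eqref{eq:piece} with $i=2$ equals $\frac\kappa2[(\omega-\theta\rho\xi_3)^2+b\theta^2]$, up to $O(\mu)$ in its coefficients. Its minimizer therefore satisfies
\begin{equation}\label{eq:theta}
|\theta|\le\rho\,\omega v+K\mu .
\end{equation}
The corresponding point lies in the cone around $e_2$. By convexity, it is the unique minimizer of $f$ on the line. Hence all four rules satisfy \eqref{eq:theta}.

By \eqref{eq:line}, the second coordinate of the new point is $\rho+O(v+\mu)$. Let $v^+$ be the sum of the moduli of its other two coordinates, divided by the second. Since $\rho<2/5$, we have $v^+\le v/2+K\mu$. By homogeneity and symmetry, the same estimates hold near each ray $\R_+e_i$.

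Now start at $r\xi$ with $v<\delta$ and $0<r<\delta'$, choosing first $\delta$ and then $\delta'$ small. By induction and \eqref{eq:mu}, we have $v_k<\delta$ for all $k$, and $x_k$ and $\mu_k$ tend to zero geometrically. Then $v_k\to0$, and the assertion follows.
\end{proof}

\subsection{The CD line search and the algorithm}

In this example the unit step is asymptotically the best step along its line, but it always lands in another singular piece. The line search below detects this from the change in the direction of the gradient.

We keep the two Armijo stages of HAN. Fix an integer $M\ge0$ and $C_1\in[0,1]$. Put $F_k:=\max_{0\le j\le\min\{k,M\}}f(x_{k-j})$. Let $F_k(\alpha):=f(x_k)$ for $\alpha>C_1$, and $F_k(\alpha):=F_k$ otherwise. A step size is accepted if
\begin{align}
f(x_k+\alpha d_k)&\le F_k(\alpha)+c\alpha\ip{g_k}{d_k},\label{eq:dec}\\
\|\nabla f(x_k+\alpha d_k)-(1-\alpha)g_k\|&\le\eps_k(1-\alpha)\|g_k\|.\label{eq:defl}
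\end{align}
Backtracking is done in the variable $t=\alpha/(1-\alpha)$.

\medskip
\noindent\textbf{Algorithm 1 (Newton method with the CD line search).} Choose $x_0\in\R^n$, $c\in(0,\frac12)$, $\beta\in(0,1)$ and $\bar\eps>0$. Set $\nu_0:=1$. For $k=0,1,\dots$:
\begin{enumerate}
\item Stop if $g_k=0$. Otherwise choose $\mu_k$ and $d_k$ satisfying \eqref{eq:dir} and \eqref{eq:mu}.
\item Set $\eps_k:=\bar\eps/\sqrt{\nu_k}$ and $\tau_k:=\max\{1,\ (k+1)^{-2}\mu_k^{-1}\}$.
\item Let $t_k$ be the largest $t\in\{\tau_k,\beta\tau_k,\beta^2\tau_k,\dots\}$ for which $\alpha=t/(1+t)$ satisfies \eqref{eq:dec} and \eqref{eq:defl}.
\item Set $\alpha_k:=t_k/(1+t_k)$ and $x_{k+1}:=x_k+\alpha_kd_k$. Set $\nu_{k+1}:=\nu_k+1$ if $t_k<\tau_k$, and $\nu_{k+1}:=\nu_k$ otherwise.
\end{enumerate}

Since $H_k+\mu_kR$ is positive definite, $d_k$ is a descent direction, and both tests hold for small $t$. So the algorithm is well defined, $F_k$ is nonincreasing, and $x_k\in\Omega$. No parameter depends on the constants in (A1)--(A3).

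\section{Convergence Analysis}\label{sec:conv}

Throughout this section, (A1)--(A3) hold. If Algorithm 1 stops, it has found a minimizer, so we assume that $g_k\ne0$ for all $k$.

\begin{proposition}[\textbf{Global convergence}]\label{prop:global}
The iterates of Algorithm 1 converge to a point $\bar x\in S$, and
\begin{gather}
\|x_k-\bar x\|+\|d_k\|\le K\|g_k\|,\qquad -\ip{g_k}{d_k}\ge\|g_k\|^2/K,\label{eq:compare}\\
\|g_k\|\le K\exp(-\sqrt k/K).\label{eq:decay}
\end{gather}
\end{proposition}

\begin{proof}
We proceed in four claims.

\smallskip\noindent\textbf{Claim 1.} \emph{With $\sigma_k:=\|d_k\|/\|g_k\|$, we have $\alpha_k\ge1/(K\sigma_k^2\sqrt{k+1})$.}
The test \eqref{eq:defl} gives
\begin{equation}\label{eq:growth}
\|g_{k+1}\|\le(1+\bar\eps)(1-\alpha_k)\|g_k\|.
\end{equation}
Together with \eqref{eq:mu}, this yields
\begin{equation}\label{eq:mulow}
\mu_k\ge\|g_k\|^p/K .
\end{equation}
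Hence $\|d_k\|\le K\|g_k\|^{1-p}$ is bounded. Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing $\Omega$ and all trial points in its interior. The matrices $H_k+\mu_kR$ are bounded, so $-\ip{g_k}{d_k}\ge\|g_k\|^2/K$ and $\sigma_k\ge1/K$.

By the descent lemma, \eqref{eq:armijo} holds for $\alpha\le1/(K\sigma_k^2)$, and it implies \eqref{eq:dec}. The left side of \eqref{eq:defl} is at most $\alpha(1+L\sigma_k)\|g_k\|$. Thus both tests hold for $t\le\eps_k/(K\sigma_k^2)$. The claim follows because $\tau_k\ge1$ and $\eps_k\ge\bar\eps/\sqrt{k+1}$.

\smallskip\noindent\textbf{Claim 2.} \emph{We have $\dist(x_k;S)\to0$.}
By \eqref{eq:dec},
\[
F_{k+M+1}\le F_k-\min_{k\le j\le k+M}\alpha_j\|g_j\|^2/K .
\]
If $\inf_k\|g_k\|>0$, then $\sigma_k$ is bounded and Claim 1 gives $F_k\to-\infty$, which is impossible. So $g_k\to0$ along a subsequence. By \eqref{eq:growth}, $g_{k+1},\dots,g_{k+M}$ also tend to zero along it. By (A1), $F_{k+M}\to f^*$ along this subsequence. Monotonicity gives $F_k\to f^*$, which proves the claim.

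\smallskip\noindent\textbf{Claim 3.} \emph{The ratios $\sigma_k$ are bounded, and $\Delta_k:=f(x_k)-f^*$ satisfies $\|g_k\|^2/K\le\Delta_k\le K\|g_k\|^2$.}
It suffices to consider large $k$. Take $s$ from (A3) for $x=x_k$, and put $v:=x_k-s$. For every $i\in I(x_k)$ we have $G_i(s)=0$ and $G_i(x_k)=g_k$. Taylor's formula and (A2) give $\|g_k-H_kv\|\le K\|g_k\|^2$. The matrix $(H_k+\mu_kR)^{-1}H_k$ has $R$-norm at most one. Therefore
\[
\|d_k\|\le K\|v\|+K\|g_k\|^2/\mu_k\le K\|g_k\|.
\]
Moreover, $\Delta_k\le\frac L2\|v\|^2\le K\|g_k\|^2$. The lower bound on $\Delta_k$ follows from the descent lemma, applied to a gradient step with a small fixed step size.

\smallskip\noindent\textbf{Claim 4.} \emph{Put $T_k:=\sum_{j<k}\alpha_j$ and $E_k:=F_k-f^*$. There is $a>0$ such that}
\begin{equation}\label{eq:exp}
\Delta_j\le E_k\exp\big(-a(T_j-T_k)\big)\quad\text{whenever } j\ge k-M .
\end{equation}
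Claim 3 and \eqref{eq:growth} give $\Delta_{j+1}\le K\|g_j\|^2$. Hence \eqref{eq:dec} implies $(1+\alpha_j/K)\Delta_{j+1}\le E_j$. Since $\sigma_j$ is bounded, there is $\alpha_*\in(0,1]$ such that \eqref{eq:armijo} always holds for $\alpha\le\alpha_*$. If $\alpha_j\le\alpha_*$, we may therefore replace $E_j$ by $\Delta_j$.

Choose $a$ with $e^{a(M+1)}\le1+\alpha_*/K$, and use induction on $j$. Inequality \eqref{eq:exp} is clear for $j\le k$. If $\alpha_j\le\alpha_*$, it passes to $j+1$ because $e^{a\alpha_j}\le1+\alpha_j/K$. If $\alpha_j>\alpha_*$, it passes to $j+1$ because the induction hypothesis gives
\[
E_j\le E_k\exp\big(-a(T_{j+1}-T_k-M-1)\big).
\]
This proves Claim 4.

\smallskip
Claims 1 and 3 give $T_j\ge\sqrt j/K$, so \eqref{eq:exp} with $k=0$ proves \eqref{eq:decay}. Comparing a sum with an integral, we also obtain
\[
\sum_{j\ge k}\|x_{j+1}-x_j\|\le K\sqrt{E_k}\sum_{j\ge k}\alpha_je^{-a(T_j-T_k)/2}\le K\sqrt{E_k}.
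\]
Thus $x_k$ converges to some $\bar x\in S$. Finally, Claim 3 and \eqref{eq:growth} give
\[
\|x_k-\bar x\|\le\sum_{j=k}^{k+M-1}\|d_j\|+K\sqrt{E_{k+M}}\le K\|g_k\|.\qedhere
\]
\end{proof}

For the main result, we divide the error $x_k-\bar x$ by the product of the factors $1-\alpha_j$. Each backtracking iteration increases the squared norm of this rescaled error by a relative amount of order at least $\eps_k^2$, up to summable terms. If backtracking never ends, these amounts have an infinite sum. But then $\eps_k\to0$, and small deflections keep the rescaled error bounded.

\begin{proposition}[\textbf{Superlinear convergence without regularity}]\label{prop:main}
Assume that $p<1$, or that $f$ is convex piecewise quadratic. Then $t_k=\tau_k$ for all large $k$, and
\begin{equation}\label{eq:rate}
\|x_{k+1}-\bar x\|\le K(k+1)^2\mu_k\|x_k-\bar x\|,\qquad (k+1)^2\mu_k\to0 .
\end{equation}
In particular, the convergence is Q-superlinear. If $\mu_k\le q_2\|g_k\|^p$, then $\|x_{k+1}-\bar x\|=o(\|x_k-\bar x\|^{1+p'})$ for every $p'<p$.
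\end{proposition}

\begin{proof}
Suppose that $\mathcal J:=\{k\mid t_k<\tau_k\}$ is infinite. By the update of $\nu_k$,
\begin{equation}\label{eq:diverge}
\eps_k\downarrow0\qquad\text{and}\qquad\sum_{k\in\mathcal J}\eps_k^2=\bar\eps^2\sum_{\nu\ge1}\frac1\nu=\infty .
\end{equation}
For $i\in I(\bar x)$, the matrix $A_i:=\nabla G_i(\bar x)$ equals $H_i(\bar x)$ by (A2), so it is symmetric positive semidefinite. Let $\Gamma$ be the directional derivative of $\nabla f$ at $\bar x$, as in Lemma~\ref{lem:tangent}. Define
\[
u_k:=x_k-\bar x,\quad \Theta_k:=\prod_{j<k}(1-\alpha_j),\quad y_k:=\frac{u_k}{\Theta_k},\quad z_k:=\frac{u_k+d_k}{\Theta_k},\quad w_k:=\Gamma(y_k).
\]
Here $\Theta_k>0$ and $y_k\ne0$. By Proposition~\ref{prop:global}, $\|u_k\|$ and $\|g_k\|$ are within constant factors of each other, and all positive powers of $\|u_k\|$ and $\mu_k$ are summable. Below, $k$ is large, so that $I(x_k)\subset I(\bar x)$.

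For $t\ge0$ and $\alpha=t/(1+t)$, we have $u_k+\alpha d_k=(1-\alpha)\Theta_k(y_k+tz_k)$. In particular,
\begin{equation}\label{eq:y}
y_{k+1}=y_k+t_kz_k .
\end{equation}
Since $\|u_k+\alpha d_k\|\le K\|u_k\|$, Lemma~\ref{lem:tangent} gives, uniformly in $t\ge0$,
\begin{equation}\label{eq:scaled}
\Big\|\frac{\nabla f(x_k+\alpha d_k)}{(1-\alpha)\Theta_k}-\Gamma(y_k+tz_k)\Big\|\le K\|u_k\|\,\|y_k+tz_k\| .
\end{equation}
Taking $t=0$ and using \eqref{eq:compare}, we get
\begin{equation}\label{eq:w}
\|g_k/\Theta_k-w_k\|\le K\|u_k\|\|y_k\|,\qquad \|y_k\|\le K\|w_k\| .
\end{equation}
For $i\in I(x_k)$ we have $\|g_k-A_iu_k\|\le K\|u_k\|^2$ and $\|H_i(x_k)-A_i\|\le K\|u_k\|$. With $r_k:=g_k-H_ku_k$, equation \eqref{eq:dir} becomes
\begin{equation}\label{eq:resid}
H_k(u_k+d_k)+r_k=-\mu_kRd_k,\qquad \|r_k\|\le K\|u_k\|^2 .
\end{equation}
In the piecewise quadratic case, $r_k=0$.

\smallskip\noindent\textbf{Claim 1.} \emph{There are subspaces $V_k\in\{\operatorname{range}A_i\mid i\in I(\bar x)\}$ with}
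\[
\dist(w_k;V_k)\le K\|u_k\|\|y_k\|,\qquad \|\Pi_{V_k}z_k\|\le K\mu_k\|y_k\| .
\]
Write $H_k=\sum_{i\in I(x_k)}\lambda_iH_i(x_k)$ as a convex combination. Choose $i_k$ with $\lambda_{i_k}\ge1/N$, and put $V_k:=\operatorname{range}A_{i_k}$. By \eqref{eq:w}, $\|w_k-A_{i_k}y_k\|\le K\|u_k\|\|y_k\|$, which gives the first estimate.

By \eqref{eq:mulow}, $\|u_k\|\le K\mu_k$. Hence \eqref{eq:compare} and \eqref{eq:resid} give $\|\sum_i\lambda_iA_iz_k\|\le K\mu_k\|y_k\|$. Now Lemma~\ref{lem:weights}(i), with $W=\R^n$, yields
\[
\|\Pi_{V_k}z_k\|\le K\|A_{i_k}z_k\|\le K\mu_k\|y_k\| .
\]

\smallskip\noindent\textbf{Claim 2.} \emph{The sequence $\{y_k\}$ is bounded.}
Divide the accepted test \eqref{eq:defl} by $\Theta_{k+1}$ and use \eqref{eq:w}. This gives
\[
\|w_{k+1}-w_k\|\le K(\eps_k+\|u_k\|)\|y_k\|+K\|u_{k+1}\|\|y_{k+1}\| .
\]
By the choice of $\tau_k$, the numbers $t_k\mu_k\le\mu_k+(k+1)^{-2}$ are summable. For large $l$ and any $m>l$, put $Y:=\max_{l\le j\le m}\|y_j\|$. By \eqref{eq:y} and Claim 1, the points $y_l,\dots,y_m$ satisfy the hypotheses of Lemma~\ref{lem:drift} with $\delta=\delta_lY$, where
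\[
\delta_l:=K\Big(\eps_l+\sup_{j\ge l}\|u_j\|+\sum_{j\ge l}t_j\mu_j\Big)\to0\quad\text{as }l\to\infty .
\]
That lemma and \eqref{eq:w} give
\[
Y\le K\max_{l\le j\le m}\|w_j\|\le K\|w_l\|+K\delta_lY,
\]
with $K$ independent of $l$ and $m$. Fix $l$ with $K\delta_l\le\frac12$. Then $Y\le2K\|w_l\|$ for every $m$.

\smallskip\noindent\textbf{Claim 3.} \emph{The numbers $\chi_k:=t_k\|z_k\|_R/\|y_k\|_R$ are square summable.}
Take the inner product of \eqref{eq:resid} with $u_k+d_k$. Since $H_k$ is positive semidefinite,
\[
\ip{Ru_k}{u_k+d_k}\ge-\ip{Rd_k}{u_k+d_k}\ge-\|r_k\|\,\|u_k+d_k\|/\mu_k .
\]
Thus $\ip{Ry_k}{z_k}\ge-\zeta_k\|y_k\|_R\|z_k\|_R$, where $\zeta_k:=0$ in the piecewise quadratic case and $\zeta_k:=K\|u_k\|^{1-p}$ otherwise. In both cases $\sum_k\zeta_k^2<\infty$. By \eqref{eq:y},
\[
\frac{\|y_{k+1}\|_R^2}{\|y_k\|_R^2}\ge1-2\zeta_k\chi_k+\chi_k^2\ge1-2\zeta_k^2+\tfrac12\chi_k^2\ge(1-2\zeta_k^2)\big(1+\tfrac12\chi_k^2\big).
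\]
The product of the factors $1-2\zeta_k^2$ over large $k$ is positive. By Claim 2, the product of the factors $1+\frac12\chi_k^2$ is therefore finite.

\smallskip\noindent\textbf{Claim 4.} \emph{For large $k\in\mathcal J$, we have $\eps_k\le K(\chi_k+\|u_k\|)$.}
Let $\hat\alpha$ be the rejected step size corresponding to $t_k/\beta$. Suppose that \eqref{eq:defl} held for all $\alpha\in[0,\hat\alpha]$. By \eqref{eq:compare} and $\eps_k\to0$, these $\alpha$ would satisfy
\[
\ip{\nabla f(x_k+\alpha d_k)}{d_k}\le(1-\alpha)(1-K\eps_k)\ip{g_k}{d_k}\le2c(1-\alpha)\ip{g_k}{d_k}.
\]
Integration would give \eqref{eq:armijo} at $\hat\alpha$, and $\hat\alpha$ would have been accepted. So \eqref{eq:defl} fails for some $t\le t_k/\beta$. Divide that failed inequality by $(1-\alpha)\Theta_k$, and use \eqref{eq:scaled}, \eqref{eq:w} and the Lipschitz continuity of $\Gamma$. We obtain
\[
\eps_k\|g_k\|/\Theta_k\le K\big(t_k\|z_k\|+\|u_k\|\|y_k\|\big).
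\]
Since $\|y_k\|\le K\|g_k\|/\Theta_k$, the claim follows.

\smallskip
Claims 3 and 4 contradict \eqref{eq:diverge}. Hence $\mathcal J$ is finite, and $1-\alpha_k\le1/\tau_k\le(k+1)^2\mu_k$ for large $k$. The inequality in \eqref{eq:rate} now follows from \eqref{eq:growth} and \eqref{eq:compare}. The remaining assertions follow from \eqref{eq:mu} and \eqref{eq:decay}.
\end{proof}

\begin{corollary}\label{cor:plq}
Let $f$ be convex piecewise quadratic with a nonempty bounded solution set. For any $x_0$, any $p\in(0,1]$ and any choice of directions in \eqref{eq:newton}, Algorithm 1 stops at a minimizer or converges to one with the rate \eqref{eq:rate}. This rate is optimal up to the factor $(k+1)^2$: any run of \eqref{eq:newton} under \eqref{eq:mu} that has $\alpha_k\in(0,1]$ and converges to $\bar x\in S$ satisfies
\[
\|x_{k+1}-\bar x\|\ge\mu_k\|x_k-\bar x\|/K\quad\text{for large }k .
\]
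\end{corollary}

\begin{proof}
The first assertion follows from Propositions~\ref{prop:plq}, \ref{prop:global} and~\ref{prop:main}. For the second, $g_k=H_k(x_k-\bar x)$ for large $k$, so
\[
x_{k+1}-\bar x=\big(I-\alpha_k(H_k+\mu_kR)^{-1}H_k\big)(x_k-\bar x).
\]
This matrix is self-adjoint for the $R$-inner product. Its eigenvalues are at least $\mu_k/(\mu_k+\lambda_{\max}(R^{-1}H_k))$.
\end{proof}

When $\mu_k$ is proportional to $\|g_k\|$, we have $k=O(\log\log\|x_k-\bar x\|^{-1})$. The rate in Corollary~\ref{cor:plq} is then quadratic up to the square of an iterated logarithm. Once backtracking has ended, an iteration costs one linear system, one function value and one gradient, as in the method with unit steps.

\section{Application to Convex Composite Optimization Problems}\label{sec:appl}

Consider the problem
\begin{equation}\label{eq:comp}
\min_{x\in\R^n}\ \varphi(x):=h(x)+\psi(x),\qquad h(x):=\ell(\mathcal Ax)+\ip{b}{x}.
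\end{equation}
Here $\mathcal A$ is an arbitrary matrix, $\ell$ is $C^4$ with a bounded and everywhere positive definite Hessian, and $\psi$ is proper, convex and piecewise linear-quadratic, possibly extended-real-valued. Every convex quadratic $h$ has this form.

Let $L_h>0$ be a Lipschitz constant of $\nabla h$, and fix $\gamma\in(0,1/L_h)$. Put
\[
U(x):=x-\gamma\nabla h(x),\quad B(x):=I-\gamma\nabla^2h(x),\quad \Phi(x):=x-\Prox_{\gamma\psi}(U(x)).
\]
The forward-backward envelope of $\varphi$ is
\[
\varphi_\gamma(x):=\min_y\Big\{h(x)+\ip{\nabla h(x)}{y-x}+\psi(y)+\tfrac1{2\gamma}\|y-x\|^2\Big\}.
\]
By \cite{PSB,STP}, its stationary points and its minimizers both coincide with the minimizers of $\varphi$, and
\begin{equation}\label{eq:fbe}
\nabla\varphi_\gamma=\gamma^{-1}B\Phi,\qquad \varphi\big(x-\Phi(x)\big)+\frac{1-\gamma L_h}{2\gamma}\|\Phi(x)\|^2\le\varphi_\gamma(x).
\end{equation}
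By \cite[Proposition 12.30]{RW}, finitely many full-dimensional polyhedra $Q_i$ cover $\R^n$ with $\Prox_{\gamma\psi}(y)=D_iy+c_i$ on $Q_i$. The matrices $D_i$ are symmetric and satisfy $0\preceq D_i\preceq I$. We use the approximate Hessians of \cite{PSB}:
\begin{equation}\label{eq:Hi}
P_i:=U^{-1}(Q_i),\qquad H_i(x):=\gamma^{-1}\big(B(x)-B(x)D_iB(x)\big).
\end{equation}

\begin{proposition}[\textbf{Composite problems}]\label{prop:comp}
Let \eqref{eq:comp} have a nonempty bounded solution set. Take $p\in(0,1)$, or $p\in(0,1]$ if $h$ is quadratic. From any starting point, Algorithm 1 applied to $f=\varphi_\gamma$ with \eqref{eq:Hi} stops at a solution or converges to one with the rate \eqref{eq:rate}.
\end{proposition}

\begin{proof}
If $h$ is quadratic, then $\varphi_\gamma$ is convex piecewise quadratic and \eqref{eq:Hi} gives its exact Hessians. In both cases it is therefore enough to verify (A1)--(A3).

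The convex function $\varphi$ has bounded level sets. By \eqref{eq:fbe}, so does $\varphi_\gamma$, and (A1) follows.

For (A2), take $G_i(x):=\gamma^{-1}B(x)(x-D_iU(x)-c_i)$. Since $(1-\gamma L_h)I\preceq B\preceq I$, we have $\gamma H_i\succeq B-B^2\succeq0$ and $\|\Phi\|\le K\|\nabla\varphi_\gamma\|$. On $P_i$, the difference $H_i(x)-\nabla G_i(x)$ equals $\nabla^3h(x)[\Phi(x)]$. This proves (A2).

For (A3), we apply the error bound argument of Luo and Tseng \cite{LT} piece by piece. By strict convexity of $\ell$, the vector $\mathcal As$ has a constant value $\bar a$ on $S$. Hence $\nabla h$ has a constant value $\bar v$ there. The set $S_{I(x)}$ is defined by the linear system
\[
\mathcal As=\bar a,\qquad s-\gamma\bar v\in Q_i,\quad s=D_i(s-\gamma\bar v)+c_i\quad(i\in I(x)).
\]
We have $\|\nabla h(x)-\bar v\|\le K\|\mathcal Ax-\bar a\|$. So for $x$ near $S$, \eqref{eq:SI} and (F3) provide $s\in S_{I(x)}$ with
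\[
\|x-s\|\le K\big(\|\mathcal Ax-\bar a\|+\|\Phi(x)\|\big).
\]
Next, $\gamma^{-1}\Phi(x)-\nabla h(x)\in\partial\psi(x-\Phi(x))$ and $-\bar v\in\partial\psi(s)$. Monotonicity of $\partial\psi$ and strong convexity of $\ell$ on bounded sets give
\[
\|\mathcal Ax-\bar a\|^2\le K\ip{\nabla h(x)-\bar v}{x-s}\le K\|\Phi(x)\|\,\|x-s\| .
\]
The last two displays imply $\|x-s\|\le K\|\Phi(x)\|$, which proves (A3).
\end{proof}

Proposition~\ref{prop:comp} applies to the three models of \cite{KLM} without conditions on the data.

\begin{itemize}
\item \emph{Lasso.} Here $h$ is a least-squares loss and $\psi$ is a positive multiple of $\|\cdot\|_1$, so $\varphi$ is coercive. The design matrix may have any shape and rank, and $p=1$ is allowed.
\item \emph{Support vector machine.} In the dual problem, $h$ is convex quadratic and $\psi$ is the indicator function of a nonempty polytope. The kernel matrix may have any rank. The choices $p=1$ and $R=B$ are allowed, the latter being the one made in \cite{KLM}.
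\item \emph{Logistic Lasso.} The logistic loss has a bounded positive definite Hessian, and $\varphi$ is again coercive. Every Q-order below two is obtained with one linear system per iteration. The inner loop of the proximal Newton scheme in \cite{KLM} is not needed.
\end{itemize}

\section{Conclusion}\label{sec:concl}

On convex piecewise quadratic problems, the regularized coderivative-based Newton directions suffice for superlinear convergence at degenerate minimizers, provided that the step sizes are chosen suitably. Unit steps and exact line minimization can both fail, while the CD line search recovers the order $1+p$.

The result is asymptotic. We have no bound on the number of backtracking iterations, and we report no numerical experiments. We also leave open whether the factor $(k+1)^2$ can be removed, whether $p=1$ is admissible beyond the piecewise quadratic case, and whether $R$ may vary with $k$.

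\appendix
\section{Appendix: Required Lemmas}

\begin{lemma}[\textbf{Directional derivative}]\label{lem:tangent}
Assume {\rm(A2)}, let $\bar x\in S$, and put $A_i:=\nabla G_i(\bar x)$ for $i\in I(\bar x)$. The limit $\Gamma(u):=\lim_{\theta\downarrow0}\nabla f(\bar x+\theta u)/\theta$ exists. It is positively homogeneous and Lipschitz continuous in $u$, and $\|\nabla f(\bar x+u)-\Gamma(u)\|\le K\|u\|^2$ for small $u$. Moreover,
\begin{equation}\label{eq:mv}
\Gamma(y)-\Gamma(y')\in\big\{A(y-y')\mid A\in\co\{A_i\}\big\}\quad\text{for all }y,y'\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
For small $u$, the mapping $\theta\mapsto\nabla f(\bar x+\theta u)/\theta$ on $(0,1]$ is a continuous selection of the mappings
\[
\theta\mapsto G_i(\bar x+\theta u)/\theta=\int_0^1\nabla G_i(\bar x+s\theta u)u\,ds,\qquad i\in I(\bar x).
\]
Each of these is Lipschitz with constant $K\|u\|^2$, and by (F2) so is the selection. This gives the limit, the error estimate, and $\Gamma(u)\in\{A_iu\}$. Homogeneity is clear, and $\Gamma$ inherits the local Lipschitz constant of $\nabla f$. Finally, \eqref{eq:mv} follows by applying (F2) to $\Gamma$ on the segment $[y',y]$ and integrating.
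\end{proof}

In the next two lemmas, $\{A_i\}$ is any finite family of symmetric positive semidefinite matrices. The first is a form of the Stewart--Todd bound for weighted least squares \cite{Stewart,Todd}. We include its short proof.

\begin{lemma}[\textbf{Bounds independent of the weights}]\label{lem:weights}
For each subspace $W$ there is $K$ such that:
\begin{enumerate}
\item[\rm(i)] $\sum_i\lambda_i\|A_iv\|\le K\|\Pi_W\sum_i\lambda_iA_iv\|$ for all $v\in W$ and all $\lambda_i\ge0$;
\item[\rm(ii)] $\|Av\|\le K(\|\Pi_{W^\perp}v\|+\|\Pi_WAv\|)$ for all $v\in\R^n$ and all $A\in\co\{A_i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A_i=\sum_{j\in J_i}a_ja_j^T$ with disjoint finite index sets $J_i$, and put $\eta_j:=\lambda_i\ip{a_j}{v}$ for $j\in J_i$. For (i), it suffices to show $\|\eta\|\le K\|\Pi_W\sum_j\eta_ja_j\|$. The vector $\eta$ lies in the closed cone
\[
C:=\{\eta'\mid \eta'_j\in\operatorname{sgn}(\ip{a_j}{v})\,\R_+\ \text{for all }j\}.
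\]
Every nonzero $\eta'\in C$ satisfies $\ip{\Pi_W\sum_j\eta'_ja_j}{v}=\sum_j\eta'_j\ip{a_j}{v}>0$. By compactness, the required inequality holds on $C$ with a constant depending only on $C$. Only finitely many cones $C$ occur, so (i) follows.

For (ii), apply (i) to $\Pi_Wv$ and use $\|A(v-\Pi_Wv)\|\le K\|\Pi_{W^\perp}v\|$.
\end{proof}

In the last lemma, the constant does not depend on the number $m$ of steps. The induction is in the spirit of boundedness theorems for products of projections onto finitely many affine subspaces \cite{Meshulam}.

\begin{lemma}[\textbf{Deflections do not accumulate}]\label{lem:drift}
Let $\Gamma$ satisfy \eqref{eq:mv}, and let $\mathcal V$ be a finite family of subspaces. There is $K$, depending only on $\{A_i\}$ and $\mathcal V$, with the following property. Let $y_0,\dots,y_m\in\R^n$, $w_j:=\Gamma(y_j)$ and $V_0,\dots,V_{m-1}\in\mathcal V$. Suppose that
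\[
\|w_{j+1}-w_j\|\le\delta\ \text{ and }\ \dist(w_j;V_j)\le\delta\ \text{ for }j<m,\qquad \sum_{j<m}\|\Pi_{V_j}(y_{j+1}-y_j)\|\le\delta .
\]
Then the set $\{w_0,\dots,w_m\}$ has diameter at most $K\delta$.
\end{lemma}

\begin{proof}
We use induction on the size of $\mathcal V$. If $\mathcal V$ is empty, then $m=0$ and there is nothing to prove. Otherwise let $K'$ be a constant valid for all proper subfamilies. The hypotheses pass to any string of consecutive points. We may assume that every member of $\mathcal V$ occurs among $V_0,\dots,V_{m-1}$.

Put $m_0:=0$, and let $m_{a+1}$ be the least index for which $V_{m_a},\dots,V_{m_{a+1}-1}$ exhaust $\mathcal V$. This defines $m_0<\dots<m_r\le m$ with $r\ge1$. The remaining subspaces $V_{m_r},\dots,V_{m-1}$ miss a member of $\mathcal V$, so $w_{m_r},\dots,w_m$ have diameter at most $K'\delta$.

Each block from $m_a$ to $m_{a+1}$ uses a proper subfamily until its last step. Hence $w_{m_a},\dots,w_{m_{a+1}}$ have diameter at most $(K'+1)\delta$. Since the block uses every subspace,
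\[
\dist(w_{m_a};V)\le(K'+2)\delta\qquad\text{for all }V\in\mathcal V\text{ and }a<r .
\]
Let $Z:=\bigcap_{V\in\mathcal V}V$. The seminorms $\|\Pi_{Z^\perp}w\|$ and $\max_{V\in\mathcal V}\dist(w;V)$ have the same kernel, so they are equivalent. Also, $Z\subset V_j$ for every $j$. Therefore, for $a<r$,
\[
\|\Pi_{Z^\perp}(w_{m_a}-w_0)\|\le K\delta,\qquad \|\Pi_Z(y_{m_a}-y_0)\|\le\delta .
\]
By \eqref{eq:mv} and Lemma~\ref{lem:weights}(ii) with $W=Z^\perp$, we get $\|w_{m_a}-w_0\|\le K\delta$ for all $a<r$. Every $w_j$ is within $(2K'+1)\delta$ of one of these points, which completes the induction.
\end{proof}

\end{document}
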